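\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\xls}{X^{\mathrm{LS}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Wish}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ra}{Range}
\DeclareMathOperator{\diag}{diag}

\title{Round Lower Bounds for Distributed Iterative Hessian Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
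\maketitle

\begin{abstract}
The distributed iterative Hessian sketch solves a least-squares problem with $p$ outputs and $d$ unknowns per output by averaging the Newton directions of $r$ workers. Each round uses one exact gradient and one $s$-row sketch per worker. With Gaussian sketches and a suitable step size, the error contracts by about $\sqrt{d/(r(s-d))}$ per round. We determine how far this can be improved in the worst case over unstructured data, for $s\ge 2d$ and up to a small multiple of $d/p$ rounds. If the workers are left unchanged, no rule at the central node improves the contraction factor by more than a constant. The constant tends to one when $rs/d\to\infty$ and the number of rounds is $o(d/p)$. If the workers retain their old sketches, the error after $t$ rounds falls by a further factor $\sqrt{t!}$, up to a constant per round, with no extra communication. When the data have many more rows than all the sketches together, no method gains more, even with adaptively chosen sketches. Both lower bounds hold for data matrices with condition number at most two.
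\end{abstract}

\section{Introduction}
Estimating the Markov parameters of a system with many inputs and outputs leads to a very tall least-squares problem. \citet{WA} proposed to solve it with the distributed iterative Hessian sketch (DIHS) of \citet{BP}. In every round, each of $r$ workers computes a Newton direction from its own sketch of the data, and a central node averages the results. They state a contraction factor of $\rho/\sqrt r$, where $\rho$ is the accuracy of one sketch. This gives $O(\log(1/\epsilon)/\log(\sqrt r/\rho))$ rounds for accuracy $\epsilon$.

Averaging appears to waste a great deal of information. The central node could combine the directions by a block Krylov method, share information between outputs, or estimate the Hessian from the scatter of the messages. The workers could change how they sketch. In this work we quantify what such modifications can achieve.

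\subsection{Problem Setting}
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa(\cdot)$ for the condition number, and $\preceq$ for the semidefinite order. The Wishart law $\Wish_q(n,\Sigma)$ is the law of $Z^TZ$ when $Z$ has $n$ independent $\mathcal N(0,\Sigma)$ rows in $\R^q$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

\medskip
For a system with $m$ inputs and $p$ outputs, the first $T$ Markov parameters are estimated by
\begin{equation}\label{eq:ls}
\xls=\underset{X\in\R^{d\times p}}{\operatorname{argmin}}\ \|Y-UX\|_F^2,\qquad d=mT.
\end{equation}
The rows of $U\in\R^{N\times d}$ are the input windows $[u_i^T,\dots,u_{i-T+1}^T]$ for $T\le i<T+N$, and the rows of $Y\in\R^{N\times p}$ are the outputs. We assume that $U$ has full column rank and $\xls\ne0$, and we define
\[
H=U^TU,\qquad B=U^TY,\qquad \err(X)=\frac{\|U(X-\xls)\|_F}{\|U\xls\|_F}.
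\]
If $\kappa(U)\le2$, then $\err(X)$ is within a factor of two of the relative Frobenius error.

The convergence analysis of \citet{WA} uses the input distribution only to obtain $\kappa(U)\le 2$. Accordingly, we study the worst case of \eqref{eq:ls} over general matrices $U$. These are exactly the identification problems with $T=1$ and arbitrary inputs. Remark~\ref{rem:T} gives a weaker bound for every $T$. Our lower bounds are not average-case statements about white inputs, for which $H$ is approximately known in advance.

\subsection{Motivation}
Lower bounds for iterative methods often assume that the iterates stay in the span of the directions computed so far. Here the central node receives $rp$ vectors per round. Once $rp\ge d$, these span $\R^d$ after a single round, so such an assumption says nothing. A direct count of information fails too, because the gradients are exact real vectors. To decide whether $\rho/\sqrt r$ can be improved, we must follow everything that the noisy directions and the exact gradients jointly reveal about $H$.

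\subsection{Related work}
\textbf{Iterative sketching:} The iterative Hessian sketch is due to \citet{PW}. Its distributed Gaussian version was analyzed exactly by \citet{BP}. \citet{DLDM} studied the inversion bias that limits averaging for other sketches. The optimality results closest to ours are those of \citet{LP19,LP20}. They show that heavy-ball momentum does not accelerate refreshed Gaussian sketches, and they identify the best preconditioned first-order method for a fixed sketch. Those results concern prescribed classes of updates, whereas ours allow arbitrary computation. \citet{NDM} showed that averaging past Hessian estimates gives superlinear convergence. Algorithm~\ref{alg} below applies their idea at each worker.

\medskip\noindent
\textbf{Lower bounds:} For one-shot sketching, without exact gradients, see \citet{PW}, \citet{SPO} and \citet{EW}. \citet{AS} proved round lower bounds for machines with similar local objectives, under a structural assumption on the updates. \citet{BHSW} bounded the gradient complexity of linear regression by using the fact that a Wishart matrix retains a Wishart block after adaptive matrix-vector products. We borrow this strategy, with families of distributions that are also preserved by the workers' messages. Two classical facts guide the choice: the two mixture representations of the matrix $t$ law \citep{Dickey}, and the Gaussian conditionals of the matrix generalized inverse Gaussian law \citep{Butler}.

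\subsection{Contribution}
For $s\ge2d$ and $t\le cd/p$ rounds, our contributions are the following.
\begin{itemize}
\item For the Gaussian workers of DIHS, we show that averaging with the right step size is optimal among \emph{all} rules at the central node, up to a constant per round. The leading constant is sharp when $rs/d\to\infty$ and $tp=o(d)$ (Theorem~\ref{thm1}).
\item For arbitrary adaptive sketches and $N\ge Ctrs$, we prove the worst-case lower bound $(c\sqrt{d/(rs)})^t/\sqrt{t!}$ on the error (Theorem~\ref{thm2}).
\item We match the second bound, up to the constant $c$, using messages of the original size. If the sketches are pooled and $N\to\infty$, our bounds on the minimax mean-square error differ by a factor of at most $(et)^{d/(rs)}$ over the \emph{entire} run (Theorem~\ref{thm3}).
\end{itemize}

\section{Background}
We normalize a sketching matrix $S\in\R^{s\times N}$ so that $\E S^TS=sI$. A Gaussian sketch thus has independent $\mathcal N(0,1)$ entries, and $U^TS^TSU\sim\Wish_d(s,H)$. Let $X_0=0$, and let $g_j=HX_j-B$ be the gradient at $X_j$. In round $j$ of DIHS, worker $i$ draws a fresh sketch $S_i^j$, and the update with step size $\alpha$ is
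\begin{equation}\label{eq:dihs}
D_i^j=\big(U^T(S_i^j)^TS_i^jU\big)^{-1}g_{j-1},\qquad
X_j=X_{j-1}-\frac{\alpha s}{r}\sum_{i=1}^rD_i^j .
\end{equation}
For Gaussian sketches with $s\ge d+4$ and $\alpha=(s-d-1)/s$, the first two moments of the inverse Wishart law give \citep{BP}
\begin{equation}\label{eq:avg}
\E\err(X_t)^2=\left[\frac1r\left(\frac{(s-1)(s-d-1)}{(s-d)(s-d-3)}-1\right)\right]^t
\le\left(\frac{d+1}{r(s-d-3)}\right)^t .
\end{equation}
For $s\ge2d$ this is the rate $\rho/\sqrt r$, with $\rho$ of order $\sqrt{d/s}$.

The step size matters. The algorithm printed by \citet{WA} has $\alpha=1$. In that case $\E X_1-\xls=\frac{d+1}{s-d-1}\xls$ for every $r$, so their rate requires a corrected step when $r$ is large. We take \eqref{eq:avg} as the benchmark.

\section{Limits of Distributed Hessian Sketching}
We first specify the methods to which the lower bounds apply.

\begin{definition}\label{def}
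Fix $k\ge p$. In a \emph{protocol}, the central node starts with $B$ and $X_0=0$. In round $j\ge 1$ it
\begin{enumerate}
\item receives messages from the workers;
\item chooses $V_j\in\R^{d\times k}$ and receives the exact product $HV_j$;
\item chooses $X_j$ with columns in $\cV_j:=\ra[V_1,\dots,V_j]$, so that $g_j$ is known.
\end{enumerate}
Every choice may be any measurable, possibly randomized, function of all earlier observations. We consider two types.
\begin{itemize}
\item \textbf{Direction protocol:} The messages are the matrices $D_1^j,\dots,D_r^j$ in \eqref{eq:dihs}, computed from fresh Gaussian sketches that stay with the workers.
\item \textbf{Sketch protocol:} The messages are $w^TU$ for $rs$ vectors $w\in\R^N$, which the central node chooses adaptively, one at a time. The central node is also given $Y$, and it receives $UV_j$ in step 2.
\end{itemize}
\end{definition}

Taking $k=p$ and $V_j=X_j$ gives DIHS with an arbitrary update rule and one gradient per round. The span condition in step 3 is therefore only a way of charging for gradients. The definition also allows exact line or subspace search, and $k>p$ allows additional Hessian-vector products. Sketch protocols can simulate workers that use sub-Gaussian, Hadamard, sparse or uniform sketches, whether these are refreshed, reused or coordinated. One example is Algorithm~\ref{alg}, whose messages have the same size as those of DIHS.

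\begin{algorithm}[ht]
\caption{DIHS with retained sketches}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $X_0=0$, and $\hat H_i=0$ at each worker $i$
\For{$j=1,\dots,t$}
\For{worker $i=1,\dots,r$ in parallel}
\State Draw a Gaussian sketch $S\in\R^{s\times N}$ and set $\hat H_i\gets\hat H_i+U^TS^TSU$
\State Send $\hat H_i^{-1}g_{j-1}$ to the central node
\EndFor
\State Set $\mu_j=\E\big[1/\max\{\chi^2_{js-d+1},\,js/100\}\big]$
\State Broadcast $X_j=X_{j-1}-\frac1{r\mu_j}\sum_i\hat H_i^{-1}g_{j-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Our first result limits what the central node can do when the workers are unchanged.

\begin{theorem}\label{thm1}
Let $\eta\in(0,1/10]$, $s\ge2d$, $N\ge d$ and $tk\le\eta^2d$. There is a distribution on $(U,Y)$ with the following property. For every $r\ge1$ and every direction protocol, with probability at least $1-6te^{-\eta^2d/2}$ we have $\kappa(U)\le2$ and
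\[
\err(X_t)\ \ge\ \left((1+9\eta)\sqrt{\frac{r(s-d)}{d}}+11\right)^{-t}.
\]
\end{theorem}
\begin{proof}
All proofs are given in Appendix~\ref{sec:proofs}.
\end{proof}

\begin{remark}
The contraction factor in Theorem~\ref{thm1} is always at least $\frac1{13}\sqrt{d/(r(s-d))}$. If $tk=o(d)$ and $rs/d\to\infty$, take $\eta^2=\max\{tk/d,d^{-1/2}\}$. The factor is then $(1-o(1))\sqrt{d/(r(s-d))}$, which agrees with \eqref{eq:avg}. In this regime momentum, block Krylov aggregation and quasi-Newton updates cannot improve even the leading constant.
\end{remark}

\begin{remark}\label{rem:other}
Theorem~\ref{thm1} also holds for the i.i.d.\ sub-Gaussian, uniform, Hadamard (ROS) and sparse (SJLT) sketches of \citet{WA}, with an additional failure probability that vanishes as $N\to\infty$ with the other parameters fixed. See Appendix~\ref{sec:pf1}.
\end{remark}

We next allow the workers to change as well.

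\begin{theorem}\label{thm2}
Consider any sketch protocol.
\begin{enumerate}
\item[(a)] Let $d_j=d-jk$ and $n_j=d+j(rs+k)$. If $tk<d$ and $N\ge n_t+d$, then for some $(U,Y)$,
\[
\E\err(X_t)^2\ \ge\ \prod_{j=1}^t\frac{d_j}{n_j}\cdot\frac{N-n_j}{N-d_j}.
\]
\item[(b)] Let $rs\ge d$, $tk\le d/2$ and $N\ge Ctrs$. Under a distribution on $(U,Y)$ that does not depend on the protocol, with probability at least $1-Cte^{-cd}$ we have $\kappa(U)\le2$ and
\[
\err(X_t)\ \ge\ \frac1{\sqrt{t!}}\left(c\sqrt{\frac d{rs}}\right)^t .
\]
\end{enumerate}
\end{theorem}

Each part has a corresponding upper bound.

\begin{theorem}\label{thm3}
\leavevmode
\begin{enumerate}
\item[(a)] If $rs\ge d$ and $(t+1)k\le d$, there is a sketch protocol with Gaussian sketches such that, for every $(U,Y)$,
\[
\E\err(X_t)^2=\prod_{j=1}^t\frac{d-jk}{j(rs+k)} .
\]
\item[(b)] If $s\ge2d$, then for every $(U,Y)$, with probability at least $1-2te^{-d}-rte^{-cs}$, Algorithm~\ref{alg} satisfies
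\[
\err(X_t)\ \le\ \frac1{\sqrt{t!}}\left(C\sqrt{\frac d{rs}}\right)^t .
\]
\end{enumerate}
\end{theorem}

As $N\to\infty$, the ratio of the bounds in the two parts (a) tends to
\[
\prod_{j=1}^t\Big(1+\frac d{j(rs+k)}\Big)\le(et)^{d/(rs)}.
\]
Some restriction on $tk$ is necessary in the lower bounds, since $\lceil d/k\rceil$ rounds reveal all of $H$. Taking this into account gives the round complexity at every accuracy.

\begin{corollary}\label{cor}
Let $s\ge2d$, $rs\ge Cd$, $d\ge Ck$, $N\ge Crsd/k$ and $0<\epsilon\le1/2$. Up to absolute constant factors, the fewest rounds that guarantee $\err(X_t)\le\epsilon$ with probability at least $2/3$ on every instance is
\begin{align*}
&1+\min\left\{\frac dk,\ \frac{\log(1/\epsilon)}{\log(rs/d)}\right\}&&\text{for direction protocols,}\\
&1+\min\left\{\frac dk,\ \frac{\log(1/\epsilon)}{\log(rs/d)+\log\log(1/\epsilon)}\right\}&&\text{for sketch protocols.}
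\end{align*}
The same holds if only instances with $\kappa(U)\le2$ are considered.
\end{corollary}

\begin{remark}[Longer horizons]\label{rem:T}
Let $T$ divide $N$, and apply nonzero inputs only at times divisible by $T$. After a permutation of rows, $U=I_T\otimes U_0$ with $U_0\in\R^{(N/T)\times m}$ arbitrary. Problem \eqref{eq:ls} becomes a problem for $U_0$ with $pT$ outputs, and a product with $U$ or $U^T$ is simulated by $T$ products with $U_0$ or $U_0^T$. Suppose that $rsT\ge m$, $tkT\le m/2$ and $N\ge CtrsT^2$. Theorem~\ref{thm2}(b) then gives
\[
\err(X_t)\ge\frac1{\sqrt{t!}}\left(\frac cT\sqrt{\frac{mT}{rs}}\right)^t
\]
with probability at least $1-Cte^{-cm}$. This applies even to methods that exploit the Toeplitz structure. We do not claim that its dependence on $T$ is sharp.
\end{remark}

\section{Numerical Illustration}
The table evaluates the formulas for $\E\err(X_t)^2$ at $(d,p,s,r)=(1800,70,7200,15)$, as in the first example of \citet{WA}, but for unstructured $U$ and $N\to\infty$. We take $k=p$. No simulations are involved.
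\begin{center}
\begin{tabular}{lccc}
&$t=1$&$t=3$&$t=5$\\\hline
Averaging, Eq.~\eqref{eq:avg}&$2.22\times10^{-2}$&$1.10\times10^{-5}$&$5.44\times10^{-9}$\\
Pooled sketches, Theorem~\ref{thm3}(a)&$1.60\times10^{-2}$&$6.03\times10^{-7}$&$5.69\times10^{-12}$\\
Lower bound, Theorem~\ref{thm2}(a)&$1.57\times10^{-2}$&$5.85\times10^{-7}$&$5.48\times10^{-12}$
\end{tabular}
\end{center}
After five rounds, the best worst-case mean-square error of a sketch protocol is determined to within four percent.

\section{Conclusion}
For general least-squares problems, and up to a small multiple of $d/p$ rounds, the rate $\rho/\sqrt r$ is the best that can be extracted from the messages of Gaussian DIHS. Retaining sketches at the workers gains a factor $\sqrt{t!}$, and on sufficiently tall data no choice of sketches gains more, up to a constant per round. Finding the sharp dependence on the horizon $T$ for block Toeplitz data is left for future work.

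\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Bartan and Pilanci(2020)]{BP} B.~Bartan and M.~Pilanci. Distributed averaging methods for randomized second order optimization. arXiv preprint, 2020.
\bibitem[Braverman et~al.(2020)]{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem[Butler(1998)]{Butler} R.~W. Butler. Generalized inverse Gaussian distributions and their Wishart connections. \emph{Scandinavian Journal of Statistics}, 25, 1998.
\bibitem[Davidson and Szarek(2001)]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Derezi\'nski et~al.(2021)]{DLDM} M.~Derezi\'nski, Z.~Liao, E.~Dobriban and M.~W. Mahoney. Sparse sketches with small inversion bias. \emph{COLT}, 2021.
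\bibitem[Dickey(1967)]{Dickey} J.~M. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. \emph{Annals of Mathematical Statistics}, 38, 1967.
\bibitem[Epperly and Webber(2026)]{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem[Gupta and Nagar(2000)]{GN} A.~K. Gupta and D.~K. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.
\bibitem[Lacotte and Pilanci(2019)]{LP19} J.~Lacotte and M.~Pilanci. Faster least squares optimization. arXiv preprint, 2019.
\bibitem[Lacotte and Pilanci(2020)]{LP20} J.~Lacotte and M.~Pilanci. Optimal randomized first-order methods for least-squares problems. \emph{ICML}, 2020.
\bibitem[Muirhead(1982)]{Muir} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
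\bibitem[Na et~al.(2023)]{NDM} S.~Na, M.~Derezi\'nski and M.~W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. \emph{Mathematical Programming}, 201, 2023.
\bibitem[O'Leary(1980)]{OL} D.~P. O'Leary. The block conjugate gradient algorithm and related methods. \emph{Linear Algebra and its Applications}, 29, 1980.
\bibitem[Pilanci and Wainwright(2016)]{PW} M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{JMLR}, 17, 2016.
\bibitem[Sridhar et~al.(2020)]{SPO} S.~Sridhar, M.~Pilanci and A.~\"Ozg\"ur. Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. \emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.
\bibitem[Wang and Anderson(2021)]{WA} H.~Wang and J.~Anderson. Learning linear models using distributed iterative Hessian sketching. arXiv:2112.04101, 2021.
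\end{thebibliography}

\appendix
\section{Wishart and Matrix Beta Distributions}
We collect the standard facts that the proofs use. If $Z$ is an $a\times b$ standard Gaussian matrix and $u\ge 0$, then each of the inequalities
\begin{equation}\label{eq:gauss}
\|Z\|\le\sqrt a+\sqrt b+u,\qquad \sigma_{\min}(Z)\ge\sqrt a-\sqrt b-u\quad(a\ge b)
\end{equation}
fails with probability at most $e^{-u^2/2}$ \citep{DS}.

\begin{lemma}\label{lem:wish}
Let $W\sim\Wish_q(n,I)$ with $n\ge q>k$, partitioned so that $W_{11}$ is $k\times k$. Put $\beta=W_{22}^{-1}W_{21}$ and $L=W_{11}-W_{12}\beta$. Then:
\begin{enumerate}
\item the first $k$ columns of $W^{-1}$ are $\left[\begin{smallmatrix}I\\-\beta\end{smallmatrix}\right]L^{-1}$;
\item $L\sim\Wish_k(n-q+k,I)$, independently of $(\beta,W_{22})$;
\item $\beta$ has density proportional to $\det(I+\beta^T\beta)^{-(n+k)/2}$;
\item given $\beta$, we have $W_{22}\sim\Wish_{q-k}(n+k,(I+\beta\beta^T)^{-1})$.
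\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is block inversion. Theorem 3.2.10 of \citet{Muir} gives item 2. It also shows that $W_{22}\sim\Wish_{q-k}(n,I)$ and that, given $W_{22}$, the columns of $\beta$ are independent $\mathcal N(0,W_{22}^{-1})$. The joint density of $(W_{22},\beta)$ is therefore proportional to
\[
\det(W_{22})^{(n+k-(q-k)-1)/2}\exp\big(-\tfrac12\tr W_{22}(I+\beta\beta^T)\big),
\]
which gives items 3 and 4.
\end{proof}

The matrix beta law $\mathsf B_q(n/2,(N-n)/2)$ is the law of the leading $q\times q$ block of a uniformly random rank-$n$ orthogonal projection in $\R^N$. Its mean is $(n/N)I$. Its eigenvalues are distributed as those of $(\mathsf G^T\mathsf G)^{-1}\mathsf G_1^T\mathsf G_1$, where $\mathsf G$ is an $N\times q$ standard Gaussian matrix and $\mathsf G_1$ consists of its first $n$ rows.

\begin{lemma}[{\citealp[Chapter 5]{GN}}]\label{lem:beta}
Let $q\le\min\{n,N-n\}$, and let $Z\in\R^{(N-n)\times q}$ have density proportional to $\det(I+Z^TZ)^{-N/2}$. Then $K=(I+Z^TZ)^{-1}$ has law $\mathsf B_q(n/2,(N-n)/2)$. For fixed $Q\in\R^{q\times k}$ with orthonormal columns, $(Q^TK^{-1}Q)^{-1}$ has law $\mathsf B_k((n-q+k)/2,(N-n)/2)$. In particular,
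\[
\E K=\frac nN I,\qquad \E(Q^TK^{-1}Q)^{-1}=\frac{n-q+k}{N-q+k}\,I .
\]
\end{lemma}

\section{Proofs and auxiliary results}\label{sec:proofs}
In the lower bounds we condition on the random choices of the central node, so that it is deterministic. A quantity is \emph{known} if it is a function of the observations so far. Suppose that the unknown matrix has a conditional density on a known affine space. By Fubini's theorem, observing a known linear function of it restricts that density to the resulting fibre. By Bayes' rule, observing a noisy message multiplies the density by the likelihood. We apply these two rules one observation at a time.

Let $\cV_0=\{0\}$. Let $\bar X_j$ minimize $\err(X)$ over matrices with columns in $\cV_j$, and define
\[
\Gamma_j=(\xls-\bar X_j)^TH(\xls-\bar X_j),\qquad R_j=B-H\bar X_j .
\]
The matrices $\bar X_j$ and $R_j$ are known after round $j$. For every $X$ with columns in $\cV_j$, the normal equations give
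\begin{equation}\label{eq:gal}
X^TR_j=0,\qquad (\xls)^TR_j=R_j^TH^{-1}R_j=\Gamma_j,\qquad (X-\xls)^TH(X-\xls)\succeq\Gamma_j .
\end{equation}
In particular, $\err(X_t)^2\ge\tr\Gamma_t/\tr\Gamma_0$.

The next lemma replaces a worker's direction by a more informative message with a simple likelihood.

\begin{lemma}\label{lem:msg}
Let $g\in\R^{d\times p}$ have rank $p<d$, let $\hat H\sim\Wish_d(s,H)$ with $s\ge d$, and put $a=s-d+p$. Let $L$ and $F\in\R^{d\times p}$ be independent, where $L\sim\Wish_p(a,(g^TH^{-1}g)^{-1})$ and $F$ has density proportional to $|\det(g^TF)|^a\exp(-\frac12\tr F^THF)$. Then:
\begin{enumerate}
\item $F(g^TF)^{-1}L^{-1}$ has the same law as $\hat H^{-1}g$.
\item As a function of $H$, the density of $(L,F)$ is proportional to
\[
\det(H)^{p/2}\exp\big(-\tfrac12\tr(HFF^T)-\tfrac12\tr(H^{-1}gLg^T)\big).
\]
\item Let the columns of $O$ be an orthonormal basis of $\ra(H^{-1/2}g)$. Then $F$ can be generated as
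\[
H^{1/2}F=O\Phi+(I-OO^T)Z .
\]
Here $Z\in\R^{d\times p}$ is standard Gaussian, $\Phi\in\R^{p\times p}$ is independent of $Z$ with a law that does not depend on $(H,g)$, and $\Phi\Phi^T\sim\Wish_p(s-d+2p,I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both matrices in item 1 transform in the same way under changes of basis in $\R^d$ and $\R^p$. We may therefore take $H=I$ and $g=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Substitute $F=\left[\begin{smallmatrix}I\\-\beta\end{smallmatrix}\right]\Phi$, which has Jacobian $|\det\Phi|^{d-p}$. The density of $(\beta,\Phi)$ is proportional to
\[
|\det\Phi|^s\exp\big(-\tfrac12\tr\Phi^T(I+\beta^T\beta)\Phi\big).
\]
Integrating out $\Phi$ leaves a multiple of $\det(I+\beta^T\beta)^{-(s+p)/2}$. Since $F(g^TF)^{-1}=\left[\begin{smallmatrix}I\\-\beta\end{smallmatrix}\right]$, item 1 follows from Lemma~\ref{lem:wish}.

For general $(H,g)$, the integral that normalizes the density of $F$ is a constant multiple of $\det(H)^{-p/2}\det(g^TH^{-1}g)^{a/2}$. The density of $L$ depends on $H$ through the factor
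\[
\det(g^TH^{-1}g)^{a/2}\exp\big(-\tfrac12\tr(g^TH^{-1}gL)\big).
\]
The powers of $\det(g^TH^{-1}g)$ cancel in the joint density, which proves item 2.

Finally, the density of $H^{1/2}F$ factors into a Gaussian density on the complement of $\ra(O)$ and a density proportional to $|\det\Phi|^ae^{-\|\Phi\|_F^2/2}$ for $\Phi=O^TH^{1/2}F$. The law of $\Phi\Phi^T$ is thus $\Wish_p(p,I)$ reweighted by $\det(\cdot)^{a/2}$, which is $\Wish_p(p+a,I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{sec:pf1}
Fix any $B$ of rank $p$ and draw $H^{-1}\sim\Wish_d(16d,I)$. Take any $U$ with $U^TU=H$, and set $Y=UH^{-1}B$. In round $j$, let worker $i$ send the pair $(L_i^j,F_i^j)$ of Lemma~\ref{lem:msg} with $g=g_{j-1}$. The central node can simulate the original messages from these pairs, so it suffices to treat the modified protocol. The lemma requires $g_{j-1}$ to have rank $p$. By \eqref{eq:gal} this follows from $\Gamma_{j-1}\succ0$, which holds for $j=1$ and is propagated by Proposition~\ref{prop}.

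Set $u=\eta\sqrt d$ and $A_j=\sum_{\tau\le j}\sum_iF_i^\tau(F_i^\tau)^T$. Since $p\le tk\le\eta^2d$,
\begin{equation}\label{eq:h}
h:=\sqrt{d-tk-2p}-\sqrt p-u\ \ge\ (1-3\eta)\sqrt d .
\end{equation}
We first bound the progress made in one round.

\begin{proposition}\label{prop}
Let $j\le t$, write $\Gamma=\Gamma_{j-1}$ and $R=R_{j-1}$, and suppose that $\Gamma\succ0$ almost surely. Then $\Gamma_j\succ0$ almost surely, and with probability at least $1-e^{-u^2/2}$,
\begin{equation}\label{eq:step}
\Gamma_j^{-1}\preceq\Gamma^{-1}+h^{-2}\big(\Gamma^{-1}R^TA_jR\,\Gamma^{-1}+\|H^{-1}\|\,\Gamma^{-1}\big).
\end{equation}
\end{proposition}
\begin{proof}
Condition on the observations up to and including the messages of round $j$, so that $V_j$ is known. By Lemma~\ref{lem:msg}, on the set of $H\succ0$ consistent with the earlier products, $H$ has density proportional to
\begin{equation}\label{eq:post}
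\det(H)^b\exp\big(-\tfrac12\tr(HA_j)-\tfrac12\tr(H^{-1}(I+A'))\big),\qquad
A'=\sum_{\tau\le j}\sum_ig_{\tau-1}L_i^\tau g_{\tau-1}^T,
\end{equation}
for some real number $b$.

We have the known decomposition $\R^d=\cV_{j-1}\oplus(H\cV_{j-1})^\perp$. Because $\Gamma\succ0$, no nonzero combination of the columns of $B$ lies in $H\cV_{j-1}$. Hence $B^T$ maps the second summand onto $\R^p$. Choose a known basis $[W_0,W_1,W_2]$ of $\R^d$ such that $W_0$ spans the first summand, $[W_1,W_2]$ spans the second, $B^TW_1=I_p$ and $B^TW_2=0$. In this basis the quadratic form $H$ is $\diag(H_0,\tilde H)$, where $H_0$ is known and $\tilde H$ ranges over all positive definite matrices. Write
\[
\tilde H=\begin{bmatrix}\Gamma^{-1}+\beta^TM\beta&\beta^TM\\M\beta&M\end{bmatrix},\qquad
\tilde H^{-1}=\begin{bmatrix}\Gamma&-\Gamma\beta^T\\-\beta\Gamma&M^{-1}+\beta\Gamma\beta^T\end{bmatrix},
\]
with $M=W_2^THW_2$. The leading block of $\tilde H^{-1}$ is indeed $\Gamma$, because $R^T[W_0,W_1,W_2]=[0,I,0]$ and $R^TH^{-1}R=\Gamma$. The same identity shows that the $W_1$-coordinates of a vector $x$ are $R^Tx$.

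Now condition also on $\Gamma$ and $M$. Neither $\det\tilde H$ nor the Jacobian of this parametrization depends on $\beta$. The columns of $g_0,\dots,g_{j-1}$ lie in $\ra(B)+H\cV_{j-1}$, so $A'W_2=0$. It follows from \eqref{eq:post} that $\beta$ is Gaussian, and that the quadratic part of its log-density is $-\frac12$ times
\begin{equation}\label{eq:quad}
\tr(\beta^TM\beta\,R^TA_jR)+\tr(\beta^TW_2^TW_2\beta\,\Gamma).
\end{equation}
Define
\[
\theta=\|W_2M^{-1/2}\|^2\le\|H^{-1}\|,\qquad \Lambda=R^TA_jR+\theta\Gamma,\qquad \Xi=M^{1/2}\beta\Lambda^{1/2}.
\]
Both $\theta$ and $\Lambda$ are fixed under our conditioning. The form \eqref{eq:quad} is positive definite and at most $\|\Xi\|_F^2$, so the covariance of $\Xi$ dominates the identity. Thus $\Xi$ has the law of $\Xi_0+\Xi_1$, where $\Xi_0$ is standard Gaussian and independent of $\Xi_1$.

Write $(x_0,x_1,x_2)$ for the coordinates of $x\in\cV_j$. As $x$ varies, $x_2$ ranges over a known subspace of dimension at most $k$. Let $\Pi$ be the orthogonal projection onto the complement of the corresponding vectors $M^{1/2}x_2$. Its rank is at least $d-tk-p$. If we also project away the columns of $\Pi\Xi_1$, what remains of $\Pi\Xi$ is a standard Gaussian matrix with $p$ columns and at least $d-tk-2p$ rows. By \eqref{eq:gauss}, $\sigma:=\sigma_{\min}(\Pi\Xi)$ is at least $h$ with probability at least $1-e^{-u^2/2}$, and it is positive almost surely.

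For $z\in\R^p$, the last two coordinate blocks of $\xls z$ are $\Gamma z$ and $-\beta\Gamma z$. Hence every $x\in\cV_j$ satisfies
\begin{align*}
\|H^{1/2}(\xls z-x)\|^2
&\ge(\Gamma z-x_1)^T\Gamma^{-1}(\Gamma z-x_1)+\|M^{1/2}(x_2+\beta x_1)\|^2\\
&\ge(\Gamma z-x_1)^T\Gamma^{-1}(\Gamma z-x_1)+\sigma^2x_1^T\Lambda^{-1}x_1\\
&\ge z^T\Gamma(\Gamma+\sigma^{-2}\Lambda)^{-1}\Gamma z .
\end{align*}
The second line applies $\Pi$, and the third minimizes over $x_1$. The minimum of the left side over $x$ is $z^T\Gamma_jz$. Therefore $\Gamma_j\succeq\Gamma(\Gamma+\sigma^{-2}\Lambda)^{-1}\Gamma\succ0$, and inversion gives \eqref{eq:step}.
\end{proof}

It remains to control $R^TA_jR$. Although $A_j$ accumulates all past messages, we show that an old message is discounted by the progress made since it was sent.

Generate the messages as in item 3 of Lemma~\ref{lem:msg}, from independent copies $(\Phi_i^\tau,Z_i^\tau)$ and orthonormal bases $O_\tau$ of $\ra(H^{-1/2}g_{\tau-1})$. The matrix $O_\tau$ is independent of the copies used in round $\tau$. Put $\Phi^\tau=[\Phi_1^\tau,\dots,\Phi_r^\tau]$ and $Z^\tau=[Z_1^\tau,\dots,Z_r^\tau]$. Consider the following bounds, for all $\tau\le t$:
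\begin{align*}
\|\Phi^\tau\|&\le\lambda_1:=\sqrt{r(s-d+2p)}+\sqrt p+u,&
\|O_\tau^TZ^\tau\|&\le\lambda_2:=\sqrt{rp}+\sqrt p+u,\\
\|[Z^1,\dots,Z^t]\|&\le\lambda_3:=\sqrt{trp}+\sqrt d+u,&
\|H^{-1/2}\|&\le\lambda_4:=5\sqrt d+u,
\end{align*}
together with $\sigma_{\min}(H^{-1/2})\ge3\sqrt d-u$ and \eqref{eq:step} for all $j\le t$. By \eqref{eq:gauss} and Proposition~\ref{prop}, they all hold with probability at least $1-(3t+3)e^{-u^2/2}\ge1-6te^{-\eta^2d/2}$. We work on this event, on which $\kappa(U)\le5.1/2.9<2$.

Define $J_j=\sum_{\tau=0}^j\Gamma_\tau^{-1}$. Fix $j\le t$ and $z\in\R^p$, and set $y=H^{-1/2}R_{j-1}\Gamma_{j-1}^{-1}z$. By \eqref{eq:gal},
\[
\|y\|^2=z^T\Gamma_{j-1}^{-1}z\le z^TJ_{j-1}z .
\]
For $\tau\le j$, let $E=H^{-1/2}g_{\tau-1}=H^{1/2}(X_{\tau-1}-\xls)$. By \eqref{eq:gal} again, $E^Ty=-z$ and $E^TE\succeq\Gamma_{\tau-1}$. Consequently
\[
\|O_\tau^Ty\|^2=z^T(E^TE)^{-1}z\le z^T\Gamma_{\tau-1}^{-1}z,
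\qquad\text{so}\qquad
\sum_{\tau\le j}\|O_\tau^Ty\|^2\le z^TJ_{j-1}z .
\]
We also have
\[
(F_i^\tau)^TR_{j-1}\Gamma_{j-1}^{-1}z=(H^{1/2}F_i^\tau)^Ty
=(\Phi_i^\tau-O_\tau^TZ_i^\tau)^TO_\tau^Ty+(Z_i^\tau)^Ty .
\]
Stacking these vectors over $i$ and $\tau\le j$ and applying the triangle inequality gives
\[
\Gamma_{j-1}^{-1}R_{j-1}^TA_jR_{j-1}\Gamma_{j-1}^{-1}\preceq(\lambda_1+\lambda_2+\lambda_3)^2J_{j-1}.
\]
With $\lambda=\lambda_1+\dots+\lambda_4$, inequality \eqref{eq:step} now yields $J_j\preceq(2+\lambda^2/h^2)J_{j-1}$. Therefore
\[
\Gamma_t\succeq J_t^{-1}\succeq(2+\lambda^2/h^2)^{-t}\,\Gamma_0,
\qquad\text{and so}\qquad
\err(X_t)\ge(\sqrt2+\lambda/h)^{-t}.
\]
Since $tp\le\eta^2d\le\eta^2(s-d)$, we have $\lambda\le(1+3\eta)\sqrt{r(s-d)}+(6+6\eta)\sqrt d$. Combining this with \eqref{eq:h} and $\eta\le1/10$ gives
\[
\sqrt2+\lambda/h\le(1+9\eta)\sqrt{r(s-d)/d}+11,
\]
which proves the theorem. \qed

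\begin{proof}[Proof of Remark~\ref{rem:other}]
Take $U=\Theta H^{1/2}$, where $\Theta$ is an independent, uniformly random $N\times d$ matrix with orthonormal columns. Stack all the sketches into $\mathbf S\in\R^{trs\times N}$. The observations depend only on $H$, $B$ and $\mathbf S\Theta$. For each of the four families, $\mathbf S\mathbf S^T/N\to I$ in probability. For sub-Gaussian and SJLT sketches this is the law of large numbers over columns. For uniform and ROS sketches the sampled indices are distinct with probability tending to one, and rows of different ROS sketches have inner product of mean zero and variance $N$.

Given $\mathbf S$, the matrix $\mathbf S\Theta$ has the law of $(\mathbf S\mathbf S^T/N)^{1/2}Z$, where $Z$ consists of the first $trs$ rows of $\sqrt N\Theta$. On $\|Z\|^2<N$, its density is proportional to $\det(I-Z^TZ/N)^{(N-trs-d-1)/2}$. By dominated convergence this density tends to the standard Gaussian density in $L^1$. Hence $\mathbf S\Theta$ converges in total variation to a standard Gaussian matrix, and the claim follows.
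\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
Take $\nu=d$ for part (a) and $\nu=200d$ for part (b). Put $d_j=d-jk$ and $n_j=\nu+j(rs+k)$. In part (b) we have $n_j\le202\,jrs$, so $n_j\le N/2$ if $C$ is large enough. In both parts, $d\le n_j\le N-d$.

Fix the first $\nu$ rows of $U$ to be $\left[\begin{smallmatrix}I_d\\0\end{smallmatrix}\right]$, and draw the remaining rows with density proportional to $\det(U^TU)^{-N/2}$. Let $Y$ have a one in position $(1,1)$ and zeros elsewhere. Then only the first column $b$ of $B$ is nonzero. Write $\gamma_j=\tr\Gamma_j$, and note that $0<\gamma_0\le1$.

Every observation is a known linear function of $U$, provided that we reveal $UV_j$ first and $U^T(UV_j)$ second. Just before step 2 of round $j$, the observations amount to the restriction of $U$ to $\cV_{j-1}$ and the projection $U_1$ of $U$ onto a known subspace $\cS\subset\R^N$. This subspace contains the first $\nu$ coordinate vectors, $\ra(Y)$ and $U\cV_{j-1}$. By making extra queries, which the protocol ignores, we may assume that $\dim\cS=n_j$ and $\dim\cV_j=jk$ for every $j$.

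The matrices consistent with these observations are $U_1+U_2$, where $U_2$ has columns in $\cS^\perp$ and vanishes on $\cV_{j-1}$. Since $U_1$ has full column rank, there is a known basis $[W_0,W]$ of $\R^d$ such that $W_0$ spans $\cV_{j-1}$ and $U_1[W_0,W]$ has orthonormal columns. Let $Z\in\R^{(N-n_j)\times d_{j-1}}$ represent $U_2W$ in an orthonormal basis of $\cS^\perp$. Then
\[
[W_0,W]^TH[W_0,W]=\diag(I,\ I+Z^TZ).
\]
The conditional density of $Z$ is therefore proportional to $\det(I+Z^TZ)^{-N/2}$, and Lemma~\ref{lem:beta} applies to $K=(I+Z^TZ)^{-1}$ with $n=n_j$ and $q=d_{j-1}$.

Write $\cV_j=\cV_{j-1}+\ra(WQ)$, where $Q$ is known and has $k$ orthonormal columns. With the known vector $f=W^Tb$, we have
\begin{equation}\label{eq:gam}
\gamma_{j-1}=f^TKf,\qquad \gamma_j=f^T\big(K-Q(Q^TK^{-1}Q)^{-1}Q^T\big)f .
\end{equation}

\emph{Part (a).} Conditionally on the observations, $\gamma_{j-1}$ has mean $(n_j/N)\|f\|^2$, and $\gamma_j$ has mean at least
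\[
\Big(\frac{n_j}N-\frac{n_j-d_j}{N-d_j}\Big)\|f\|^2=\frac{d_j(N-n_j)}{n_j(N-d_j)}\cdot\frac{n_j}N\|f\|^2 .
\]
Taking expectations and iterating gives $\E\gamma_t\ge\pi\,\E\gamma_0$, where $\pi$ is the product in the statement. Thus $\E\big[\gamma_0(\err(X_t)^2-\pi)\big]\ge0$, and this remains true after averaging over the random choices of the protocol. Since $\gamma_0>0$ depends only on $U$, some $U$ satisfies the claim.

\emph{Part (b).} We may assume that $d\ge4$. Let the columns of $Q_\perp$ be an orthonormal basis of $\ra(Q)^\perp$. The matrix in the second formula of \eqref{eq:gam} equals $KQ_\perp(Q_\perp^TKQ_\perp)^{-1}Q_\perp^TK$, so
\[
\gamma_j\ge\|Q_\perp^TKf\|^2/\|K\| .
\]
If $\gamma_{j-1}>0$, rescale $f$ to a unit vector. Realize $K$ as the leading block of a uniformly random rank-$n_j$ projection $P$ in $\R^N$, padding $f$ and $Q_\perp$ with zeros. Then $Pf=af+\sqrt{a(1-a)}\,\omega$, where $a=f^TPf$ and $\omega$ is uniform on the unit sphere of $f^\perp$. Let $\Pi$ project onto $\ra(Q_\perp)\cap f^\perp$, which has dimension at least $d_j-1\ge d/4$. We obtain
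\[
\frac{\gamma_j}{\gamma_{j-1}}\ge\frac{(1-a)\|\Pi\omega\|^2}{\|K\|}.
\]
Both $1-a$ and $\|\Pi\omega\|^2$ are distributed as squared lengths of projections of a uniform unit vector, onto subspaces of dimension at least $N/2$ and $d/4$ respectively. We apply \eqref{eq:gauss} to Gaussian vectors and to the Gaussian representation of the eigenvalues of $K$, using $d\le n_j\le N/2$. With conditional probability at least $1-Ce^{-cd}$,
\[
1-a\ge\tfrac14,\qquad \|\Pi\omega\|^2\ge\frac d{8N},\qquad \|K\|\le\frac{Cn_j}N .
\]
Hence $\gamma_j/\gamma_{j-1}\ge cd/(jrs)$, and a union bound over $j$ gives the stated error bound.

Finally, $H^{-1}\sim\mathsf B_d(\nu/2,(N-\nu)/2)$ by Lemma~\ref{lem:beta}. The same Gaussian representation and \eqref{eq:gauss} with $u=\sqrt d$ give
\[
\kappa(U)\le\left(\frac{\sqrt{200}+2}{\sqrt{200}-2}\right)^2<2
\]
with probability at least $1-4e^{-d/2}$. \qed

\subsection{Proof of Theorem~\ref{thm3}}
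\emph{Part (a).} We prove that $\E\Gamma_t$ is the stated multiple of $\Gamma_0$ when $B$ has $k$ independent columns. The general case follows by writing $B=\tilde BM$ with $\tilde B$ of this form, running the protocol on $\tilde B$, and multiplying its output by $M$.

The protocol is a block conjugate direction method \citep[cf.][]{OL}. Let $\hat H_j$ be the sum of all the Gaussian sketched Hessians from rounds $1,\dots,j$, and let $\cW_j=(H\cV_j)^\perp$. Choose $V_j$ to minimize $\frac12\tr(V^T\hat H_jV)+\tr(g_{j-1}^TV)$ over matrices $V$ with columns in $\cW_{j-1}$, and set $X_j=\bar X_j$. This procedure commutes with changes of basis, so we may take $H=I$ in the analysis. Then $-g_j$ is the orthogonal projection of $\xls$ onto $\cW_j$, and $\Gamma_j=g_j^Tg_j$.

Put $d_j=d-jk$. We prove the following claim by induction on $j$. The matrix $g_{j-1}$ has rank $k$, and the compression of $\hat H_j$ to $\cW_{j-1}$ can be written as $W+\Delta$. Here $\Delta\succeq0$ has range in $\ra(g_{j-1})$ and, given $\cV_1,\dots,\cV_{j-1}$,
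\[
W\sim\Wish_{d_{j-1}}(n,I),\qquad n=j(rs+k)-k .
\]
For $j=1$ this holds with $\Delta=0$.

Assume the claim for $j$. Choose an orthonormal basis of $\cW_{j-1}$ whose first $k$ vectors span $\ra(g_{j-1})$, so that $g_{j-1}=\left[\begin{smallmatrix}G\\0\end{smallmatrix}\right]$. Define $\beta$ and $L$ from $W$ as in Lemma~\ref{lem:wish}. Since $\Delta$ changes only the leading block, $\ra(V_j)=\ra\left[\begin{smallmatrix}I\\-\beta\end{smallmatrix}\right]$. Therefore
\[
\Gamma_j=G^T\big(I-(I+\beta^T\beta)^{-1}\big)G .
\]
This is nonsingular almost surely, because $\beta$ has $d_j\ge k$ rows. By Lemma~\ref{lem:wish}, we may apply Lemma~\ref{lem:beta} to $\beta$ with $(N,N-n,q)$ replaced by $(n+k,d_j,k)$. It gives
\[
\E[\Gamma_j\mid\cV_1,\dots,\cV_{j-1}]=\frac{d_j}{n+k}\,\Gamma_{j-1}=\frac{d-jk}{j(rs+k)}\,\Gamma_{j-1}.
\]

To continue the induction, write $W=\diag(L,0)+[\beta,\,I]^TW_{22}[\beta,\,I]$. The columns of $[\beta,\,I]^T(I+\beta\beta^T)^{-1/2}$ form an orthonormal basis of $\cW_j$. In this basis the second summand compresses to $(I+\beta\beta^T)^{1/2}W_{22}(I+\beta\beta^T)^{1/2}$. Given $\beta$, or equivalently $\cV_j$, this has law $\Wish_{d_j}(n+k,I)$ by Lemma~\ref{lem:wish}. The compression of $\diag(L,0)+\Delta$ is positive semidefinite with range in $\ra(g_j)$. The new sketches add an independent Wishart matrix with $rs$ degrees of freedom. This proves the claim for $j+1$, and multiplying the conditional expectations proves part (a).

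\emph{Part (b).} Fix $j$ and put $n=js$. In round $j$, the matrices $W_i=H^{-1/2}\hat H_iH^{-1/2}$ are independent with law $\Wish_d(n,I)$, and
\[
H^{1/2}(X_j-\xls)=\Psi_jH^{1/2}(X_{j-1}-\xls),\qquad \Psi_j=I-\frac1{r\mu_j}\sum_{i=1}^rW_i^{-1}.
\]
Since $n\ge2d$, \eqref{eq:gauss} gives $W_i\succeq(n/100)I$ for all $i$, except with probability $re^{-cn}$. On this event, for every unit vector $x$, the value $x^TW_i^{-1}x$ equals $\phi_i(x):=\min\{x^TW_i^{-1}x,100/n\}$.

For fixed $x$, we have $1/(x^TW_i^{-1}x)\sim\chi^2_{n-d+1}$. Thus $\phi_i(x)$ has the law of $1/\max\{\|\xi\|^2,n/100\}$, with $\xi$ standard Gaussian in $\R^{n-d+1}$. This is a $Cn^{-3/2}$-Lipschitz function of $\xi$. Its mean is $\mu_j$, and $\mu_j\ge1/(2n)$ by Jensen's inequality. Gaussian concentration gives
\[
\mathbb P\left(\Big|1-\frac1{r\mu_j}\sum_{i=1}^r\phi_i(x)\Big|>\delta\right)\le2e^{-crn\delta^2}.
\]
Take $\delta=C\sqrt{d/(rn)}$ and a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net. Hence $\|\Psi_j\|\le C\sqrt{d/(jrs)}$, except with probability $2e^{-d}+re^{-cs}$. A union bound over $j$ completes the proof. \qed

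\subsection{Proof of Corollary~\ref{cor}}
Put $a=rs/d$ and $\ell=\log(1/\epsilon)$. Either type of protocol can find $\xls$ exactly in $\lceil d/k\rceil$ rounds by querying a basis.

For direction protocols, \eqref{eq:avg} gives $\E\err(X_t)^2\le(4/a)^t$. By Markov's inequality, $O(1+\ell/\log a)$ rounds suffice. For sketch protocols, let $t=\lceil C\ell/\log(a\ell)\rceil$. If $(t+1)k>d$, we solve the problem exactly. Otherwise Theorem~\ref{thm3}(a) gives $\E\err(X_t)^2\le(e/(at))^t$. Since $at\ge\sqrt{a\ell}$, this is at most $\epsilon^2/3$, and Markov's inequality applies again.

For the lower bounds, let $1\le t\le d/(100k)$. As $d\ge C$, the failure probabilities in Theorem~\ref{thm1} (with $\eta=1/10$) and in Theorem~\ref{thm2}(b) are below $1/3$. Outside the failure events we have $\kappa(U)\le2$, and $\err(X_t)^2$ is at least $(Ca)^{-t}$ and $(Cat)^{-t}$, respectively. The first bound exceeds $\epsilon^2$ when $t\le c\ell/\log a$. The second does so when $t\le c\ell/\log(a\ell)$, since then $t\le\ell$. In each case, some instance with $\kappa(U)\le2$ has success probability below $2/3$. At least one round is always needed, because $\err(X_0)=1$. \qed

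\end{document}
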